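# Classification accuracy as the breakdown point of two-sample testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary inspects two samples of size $n$ and replaces a fraction $\tau$ of the observations. We ask how large $\tau$ can be before a difference between the distributions becomes undetectable, and we answer in terms of classification accuracy. In any model, a test that withstands a fraction $\tau$ yields a classifier with accuracy $1/2+2\tau-O(n^{-1/2})$. Our main result is a converse for Gaussians with a known common covariance and an *arbitrary* set of mean differences. For $\tau\gtrsim n^{-1/2}$, any classifier with accuracy $1/2+\tau$ on clean data can be converted into a test that uses four times as much data and withstands a fraction $c\tau$, with $c$ universal. So can any ordinary test of level $e^{-n\tau^2}$. Robustness, accuracy and high significance are therefore equivalent, without logarithmic losses. In particular, the minimax squared Mahalanobis separation under contamination is of order $\sqrt d/n+\tau\sqrt{d/n}+\tau^2$. For general models we prove an entropy lower bound. It shows that in regular models testing is as costly as classification once $\tau$ is comparable to the separation.

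## 1 Introduction

Kim, Ramdas, Singh and Wasserman (2021) analyzed the practice of testing equality of two distributions by checking whether a classifier beats chance. For high-dimensional Gaussians, they found that linear discriminant analysis loses only a constant factor against Hotelling's test. In that comparison, accuracy is one statistic among many. Analysts, however, also read it as a measure of how solid a finding is.

This paper asks "*what does the best attainable accuracy say about the testing problem itself?*" We show that accuracy in excess of one half bounds the fraction of corrupted data that any test can survive. In the Gaussian model it determines that fraction up to constants, whatever the structure of the alternative.

### 1.1 Practical motivation

Records get mislabeled, and trials are sometimes discarded after the data have been seen. Such changes can depend on the whole sample, so we model them by an adaptive adversary. The generic protection is a majority vote over disjoint blocks, which multiplies the sample size by the number of corrupted points. Better robust tests have been designed one model at a time. It would be more useful to design a classifier or a test for clean data, and then obtain optimal robustness automatically.

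### 1.2 Overview of the main results

- **Robust tests yield classifiers (Theorem 3.1):** In any model, tolerating a fraction $\tau$ implies accuracy $1/2+2\tau-2/\sqrt n$. The coefficient of $\tau$ is sharp.
- **Equivalence for Gaussians (Theorem 4.1):** For every set of mean differences, three tasks are equivalent up to universal constants: testing under contamination $\tau$, classifying with accuracy $1/2+\tau$, and testing on clean data at level $e^{-n\tau^2}$. This is our main result.
- **The minimax rate (Corollary 4.1):** For unstructured mean differences, we determine the robust separation rate up to constants.
- **General models (Theorem 3.2 and Corollary 5.1):** Any $K$ separated distributions in a Kullback–Leibler ball of radius $\kappa$ force $n\gtrsim\sqrt{\log K}/\kappa+\tau^2\log K/\kappa^2$. In regular models with $\tau$ comparable to the separation, the training accuracy of empirical risk minimization attains this bound.

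### 1.3 Interpreting our results

There are two messages for the Gaussian model.

1. If 60% accuracy is attainable, then a suitable test survives the corruption of a constant fraction of the data. If only $1/2+o(1)$ is attainable, then no test does, however small its $p$-value on clean data.
2. A difference detectable at $z$ standard deviations, with $1\lesssim z\lesssim\sqrt n$, remains detectable after order $z\sqrt n$ corruptions.

The robust test is built from the given classifier, but it is not the raw held-out accuracy. That statistic is not robust for arbitrary learners, since one replaced training point can encode the whole test set. Our construction is not computationally efficient, and we have not optimized its constants.

### 1.4 Related work

Gerber, Han and Polyanskiy (2023) proved that accuracy tests are rate optimal, or nearly so, for several classes without contamination. Robust testing of simple hypotheses goes back to the clipped likelihood ratio of Huber (1965); see Vallinayagam, Pensia and Jog (2026) for its sample complexity.

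Contamination is known to make testing as hard as learning for Gaussian means (Diakonikolas, Kane and Stewart, 2017), covariances (Diakonikolas and Kane, 2021) and sparse means (George and Canonne, 2022). Those lower bounds hold even for adversaries weaker than ours. Adaptive corruption has been studied for discrete distributions (Acharya, Sun and Zhang, 2021) and kernel distances (Schrab and Kim, 2025).

The closest results are those of Narayanan (2022) and Canonne et al. (2023). They determine the sample complexity against adaptive adversaries up to polylogarithmic factors, for an unstructured Gaussian mean. We treat every set of alternatives and remove those factors.

The term $\sqrt{\log K}/\kappa$ is a statistical form of the information bound for the equality problem of Chakrabarti et al. (2001). Square-root relations between testing and estimation were observed by Gerber and Polyanskiy (2024), and proved up to logarithms for orthosymmetric convex Gaussian models by Jia and Polyanskiy (2025). We credit individual proof techniques where they are used.

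**Paper outline.** Section 2 gives definitions, and Section 3 states the lower bounds. Section 4 presents the Gaussian equivalence, Section 5 treats general classes, and Section 6 concludes. Proofs are in the appendix.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. Lipschitz constants refer to the Euclidean norm $\|\cdot\|$. The Hamming distance $d_H$ counts the observations in which two datasets differ. A statistic has *bounded differences* if replacing one observation changes it by at most 1.

## 2 Background

### 2.1 Two-sample testing under contamination

The clean dataset $S$ consists of independent observations $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$. The adversary replaces at most $k=\lfloor2n\tau\rfloor$ of them. A test $\varphi$ maps datasets to rejection probabilities. Its *robust size* at $P$ and *robust power* at $(P,Q)$ are
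$$
\mathbb E_{P,P}\sup_{d_H(S,S')\le k}\varphi(S')\qquad\text{and}\qquad\mathbb E_{P,Q}\inf_{d_H(S,S')\le k}\varphi(S').
$$
We call $\varphi$ *$\tau$-robust* if its robust size is at most $1/4$ at every $P$ in the model, and its robust power is at least $3/4$ at every alternative pair.

For measurability, we take the sample space to be standard Borel and the model to be dominated by a $\sigma$-finite measure. Hamming distances to Borel sets are then universally measurable.

### 2.2 Classification accuracy

A learner, possibly randomized, maps *clean* training samples from $P$ and $Q$ to a classifier $\widehat C$ with values in $\{0,1\}$. Its *advantage* is its expected balanced accuracy minus one half:
$$
\operatorname{adv}(P,Q)=\tfrac12\,\mathbb E\big[Q(\widehat C=1)-P(\widehat C=1)\big].
$$

## 3 Lower bounds for robust two-sample testing

Our first result turns any limit on accuracy into a limit on robustness.

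**Theorem 3.1.** *Let $\varphi$ be a test based on $n$ observations per class, and let $\tau\ge0$. There is a learner using $2n$ observations per class with the following property. Whenever $\varphi$ has robust size at most $1/4$ at $P$ and robust power at least $3/4$ at $(P,Q)$,*
$$
\operatorname{adv}(P,Q)\ge2\tau-2/\sqrt n .
$$
*If also $\tau\ge2/\sqrt n$, then on clean data the test $\mathbb I[\varphi\ge1/2]$ errs with probability at most $e^{-n\tau^2}$ at both $(P,P)$ and $(P,Q)$.*

The proof is in Appendix A.2. To see that $2\tau$ is sharp, suppose that $P$ and $Q$ are known. Contamination moves the empirical accuracy of the Bayes classifier by at most $\tau$. For large $n$, thresholding that accuracy therefore tolerates every $\tau$ below half the Bayes advantage.

The next result needs only the ingredients of Fano's method for estimation.

**Theorem 3.2.** *Let $P_1,\dots,P_K$, with $K\ge9$, satisfy $\mathrm{KL}(P_i\|P_0)\le\kappa$ for some distribution $P_0$ and some $\kappa>0$.*

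*(a) Every learner using $m$ observations per class has advantage at most $\frac32\kappa\sqrt{m/\log K}$ at some pair $(P_i,P_j)$ with $i\ne j$.*

*(b) If there is a $\tau$-robust test of the pairs $(P_i,P_i)$ against the pairs $(P_i,P_j)$, $i\ne j$, then*
$$
n\gtrsim\frac{\sqrt{\log K}}{\kappa}+\frac{\tau^2\log K}{\kappa^2}.
$$

The proof is in Appendix A.3. It uses no convexity, symmetry or product structure.

## 4 Equivalence of accuracy and robustness for Gaussians

Let the model be $\{\mathcal N_d(\mu,\Sigma):\mu\in\mathbb R^d\}$, with $\Sigma$ known and positive definite. Fix any set $\Delta\subseteq\mathbb R^d$. The alternatives are the pairs whose mean difference $\delta=\mu_1-\mu_0$ lies in $\Delta$. Consider three statements about $n$ observations per class.

- $\mathsf{Rob}(n,\tau)$: some test is $\tau$-robust.
- $\mathsf{Acc}(n,\tau)$: some learner has advantage at least $\tau$ at every alternative.
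- $\mathsf{Sig}(n,\tau)$: on clean data, some test has level $e^{-n\tau^2}$ and power at least $1/2$ at every alternative.

### 4.1 The equivalence

**Theorem 4.1.** *There are universal constants $c,C>0$ such that, for all $d$, $\Sigma$, $\Delta$, $n$ and all $\tau\in[C/\sqrt n,1]$:*

*(a) $\mathsf{Rob}(n,\tau)$ implies both $\mathsf{Acc}(2n,\tau)$ and $\mathsf{Sig}(n,\tau)$;*

*(b) each of $\mathsf{Acc}(n,\tau)$ and $\mathsf{Sig}(n,\tau)$ implies $\mathsf{Rob}(4n,c\tau)$.*

*The test in (b) has both error probabilities at most $e^{-cn\tau^2}$ under contamination. It is built from the given learner or test, without using $\Delta$.*

The proof is in Appendix A.5. By the last assertion, the new test succeeds at every $\delta$ at which the original procedure succeeds. It therefore inherits any adaptivity to sparsity, smoothness or other structure.

Let $a_n$ be the minimax advantage over the alternatives. Let $\tau_n$ be the breakdown point, that is, the supremum of those $\tau$ for which $\mathsf{Rob}(n,\tau)$ holds, or zero if there are none. Theorems 3.1 and 4.1 give
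$$
2\tau_n-\frac2{\sqrt n}\le a_{2n}\qquad\text{and}\qquad a_n\lesssim\tau_{4n}+\frac1{\sqrt n}.
$$

### 4.2 Making an arbitrary statistic robust

Part (b) rests on a one-sample result. Let $D_1,D_2,\dots$ be i.i.d. $\mathcal N_d(\theta,I)$. Call a statistic $W$ a *log e-value* if $\mathbb E_0e^W\le1$ and $|W|$ grows at most linearly in the data.

**Theorem 4.2.** *There are universal constants $c_0,C_0>0$ with the following property. Let $W$ be a log e-value based on $n$ observations, and let $C_0/\sqrt n\le a\le1$. Then there is a statistic $H$ of $2n$ observations, with bounded differences, such that $\mathbb E_0H\le\sqrt n$ and*
$$
\mathbb E_\theta H\ge c_0na\quad\text{for every $\theta$ with }\ \mathbb E_\theta W\ge na^2 .
$$

The proof is in Appendix A.4, and its idea is as follows. Smoothing turns $W$ into a Lipschitz function of the sample mean. A union bound over subsets makes that function robust, but loses a factor $\sqrt{\log(1/a)}$.

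To avoid the loss, we clip the influence of each observation in turn. If clipping retains half of the signal, we are done. Otherwise the discarded tails carry half of the signal while having very small variance. They then form a better score than the one we started with, and we repeat the argument with that score. The signal grows geometrically until it pays for the union bound. The extra sample sizes are summable.

### 4.3 The minimax rate for unstructured alternatives

Let $\rho_*$ be the infimum of those $\rho$ for which $\mathsf{Rob}(n,\tau)$ holds with $\Delta=\{\delta:\delta^\top\Sigma^{-1}\delta\ge\rho^2\}$.

**Corollary 4.1.** *There are universal constants $n_0,\tau_0>0$ such that, for all $d\ge1$, $n\ge n_0$ and $0\le\tau\le\tau_0$,*
$$
\rho_*^2\asymp\frac{\sqrt d}{n}+\tau\sqrt{\frac dn}+\tau^2 .
$$

The proof is in Appendix A.6. The first term is the clean rate that appears in Kim et al. (2021). It is unaffected by $O(\sqrt n)$ corruptions.

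## 5 Results on general classes

**Remark 5.1.** Theorem 4.1(b) cannot hold in every model. Let $A\subset\{1,\dots,2m\}$ have size $m\gg n^2$, with $n$ large. With probability $10/n$, an observation is the set $A$ itself. Otherwise it is uniform on $A$ under $P$, and uniform on $A^c$ under $Q$. Clean accuracy is then close to one. With probability at least $0.9$, however, 200 replacements suffice to exchange every revealing observation for an ordinary one. For random $A$, what remains is nearly i.i.d. uniform under both hypotheses.

The equivalence does persist in regular models when $\tau$ is comparable to the separation. Let the alternatives be the pairs in a model $\mathcal P$ with $\mathrm{TV}(P,Q)\ge\epsilon$. For some $B\ge16$, assume:

- **(A1)** *Local packing:* $\mathcal P$ contains $K\ge9$ distributions that are pairwise $\epsilon$-separated and satisfy $\mathrm{KL}(P_i\|P_0)\le B\epsilon^2$ for some $P_0$.
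- **(A2)** *Matching classifiers:* some class $\mathcal C$ of VC dimension at most $B\log K$ contains, for each alternative, a classifier with advantage at least $\epsilon/4$. We assume that the supremum of the empirical process over $\mathcal C$ is measurable.

**Corollary 5.1.** *Assume (A1) and (A2), and let $\epsilon/B\le\tau\le\epsilon/16$. The sample sizes needed for $\tau$-robust testing and for classification with advantage $\tau$ are both of order $\log K/\epsilon^2$, with constants depending only on $B$. An optimal test rejects when the best training accuracy over $\mathcal C$ exceeds $1/2+\epsilon/8$.*

The proof is in Appendix A.7. There we also verify the assumptions for Gaussians with unknown means and covariances, for small $\epsilon$. In that model the sample complexity is of order $d^2/\epsilon^2$ when $\tau\asymp\epsilon$. For every $\tau$, Theorem 3.2 gives the lower bound $d/\epsilon^2+d^2\tau^2/\epsilon^4$.

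## 6 Conclusion

The best clean accuracy limits the robustness of every two-sample test. For Gaussian mean differences it determines that robustness up to constants, under any structural assumption on the alternative.

Three questions remain open. The first is to characterize the models in which Theorem 4.1(b) holds, starting with Gaussians of unknown covariance. The second is to find the sharp constant. The third is to determine when the conversion can be made efficient. The conditional hardness of robust sparse mean testing (Brennan and Bresler, 2020) suggests that it cannot always be.

## References

- Acharya, J., Sun, Z. and Zhang, H. (2021). Robust testing and estimation under manipulation attacks. *ICML*.
- Anantharam, V., Gohari, A., Kamath, S. and Nair, C. (2013). On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.
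- Bobkov, S., Gentil, I. and Ledoux, M. (2001). Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford.
- Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*.
- Canonne, C., Hopkins, S., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing. arXiv:2307.10273.
- Chakrabarti, A., Shi, Y., Wirth, A. and Yao, A. (2001). Informational complexity and the direct sum problem for simultaneous message complexity. *FOCS*.
- de Leeuw, K., Kahane, J.-P. and Katznelson, Y. (1977). Sur les coefficients de Fourier des fonctions continues. *C. R. Acad. Sci. Paris*.
- Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.
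- Diakonikolas, I. and Kane, D. (2021). The sample complexity of robust covariance testing. *COLT*.
- Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- George, A. J. and Canonne, C. (2022). Robust testing in high-dimensional sparse models. *NeurIPS*.
- Gerber, P. R., Han, Y. and Polyanskiy, Y. (2023). Minimax optimal testing by classification. arXiv:2306.11085.
- Gerber, P. R. and Polyanskiy, Y. (2024). Likelihood-free hypothesis testing. *IEEE Trans. Inform. Theory*.
- Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.*
- Jha, M. and Raskhodnikova, S. (2013). Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM J. Comput.*
- Jia, Z. and Polyanskiy, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.
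- Kim, I., Ramdas, A., Singh, A. and Wasserman, L. (2021). Classification accuracy as a proxy for two-sample testing. *Ann. Statist.*; arXiv:1602.02210.
- Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*
- Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*.
- Narayanan, S. (2022). Private high-dimensional hypothesis testing. *COLT*.
- Schrab, A. and Kim, I. (2025). Robust kernel hypothesis testing under data corruption. *AISTATS*.
- Vallinayagam, S., Pensia, A. and Jog, V. (2026). On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741.
- Yao, A. (1982). Theory and applications of trapdoor functions. *FOCS*.

## Appendix A: Technical proofs

### A.1 Supporting lemmas

We use the following standard facts (Boucheron, Lugosi and Massart, 2013). Throughout, $Z\sim\mathcal N_d(0,I)$.

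- **(F1)** A statistic $h$ of $N$ independent observations with bounded differences has variance at most $N/4$. Its mean is therefore within $\sqrt N/2$ of any median. Also $\Pr(\pm(h-\mathbb Eh)\ge u)\le e^{-2u^2/N}$.
- **(F2)** If $F$ is 1-Lipschitz, then $V=F(Z)-\mathbb EF(Z)$ satisfies $\mathbb EV^2\le1$, $\mathbb Ee^{sV}\le e^{s^2/2}$ and $\Pr(\pm V\ge u)\le e^{-u^2/2}$.
- **(F3)** $\mathbb E_QW\le\mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^W$, and $\mathrm{TV}^2\le\mathrm{KL}/2$.

The first three lemmas concern the setting of Section 4.2. For a 1-Lipschitz $F:\mathbb R^d\to\mathbb R$, define its *signal*
$$
G_N(F,\theta)=\mathbb EF(\theta+Z/\sqrt N)-\mathbb EF(Z/\sqrt N).
$$
The first lemma is a dual form of the reverse transport–entropy inequality under Gaussian smoothing (see Bobkov, Gentil and Ledoux, 2001).

**Lemma A.1 (smoothing).** *Let $W$ be a log e-value based on $p$ observations. Let $1\le\ell\le p$ and $N=p+\ell$. There is a 1-Lipschitz $F$ such that, for all $\theta$,*
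$$
G_N(F,\theta)\ge\frac{\sqrt{2\ell\,(\mathbb E_\theta W)_+}}{N}-\frac3{\sqrt N}.
$$

*Proof.* Let $U$ be the mean of $D_1,\dots,D_N$. Let $Q_x$ be the law of $(D_1,\dots,D_p)$ given $U=x$, which does not depend on $\theta$. Under $Q_x$ the mean of these $p$ observations is $\mathcal N_d(x,\sigma^2I)$, where
$$
\sigma^2=\frac1p-\frac1N\in\Big[\frac{\ell}{N^2},\frac1N\Big].
$$
The residuals are independent of that mean, and their law does not involve $x$. Hence $\mathrm{KL}(Q_x\|Q_y)=\|x-y\|^2/(2\sigma^2)$.

Put $\xi(y)=(\log\mathbb E_{Q_y}e^W)_+$ and
$$
F(x)=\inf_y\big\{\|x-y\|+\sigma\sqrt{2\xi(y)}\big\}.
$$
This function is nonnegative and 1-Lipschitz. Since $\mathbb E_0e^{\xi(U)}\le1+\mathbb E_0e^W\le2$, taking $y=x$ and applying Jensen's inequality gives $\mathbb E_0F(U)\le\sigma\sqrt{2\log2}\le2/\sqrt N$.

By (F3),
$$
F(x)^2\ge\inf_y\{\|x-y\|^2+2\sigma^2\xi(y)\}\ge2\sigma^2\,\mathbb E_{Q_x}W .
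$$
Thus $\mathbb E_\theta F(U)^2\ge2\sigma^2(\mathbb E_\theta W)_+$. By (F2), the variance of $F(U)$ is at most $1/N$, so $\mathbb E_\theta F(U)\ge\sigma\sqrt{2(\mathbb E_\theta W)_+}-1/\sqrt N$. Subtracting the two bounds proves the claim. ∎

The next lemma applies Huber's clipping to one coordinate at a time. A coordinatewise repair of the Lipschitz property, with a different operator, appears in Jha and Raskhodnikova (2013).

**Lemma A.2 (clipping).** *Let $F$ be 1-Lipschitz, $\lambda\ge1$ and $v=e^{4-\lambda^2/4}$. There are Lipschitz functions $h(x)$ and $r(z;x)$, where $x\in(\mathbb R^d)^N$ and $z\in\mathbb R^d$, such that:*

*(a) $h/(2\lambda)$ has bounded differences;*

*(b) $\mathbb E\exp\{s\,r(Z;x)\}\le\exp(vs^2/2)$ for all $x$ and all $s\in[0,1]$;*

*(c) $G_N(F,\theta)=(\mathbb E_\theta h-\mathbb E_0h)/N+\mathbb E_\theta\,r(D_{N+1};D_1,\dots,D_N)$ for all $\theta$.*

*Proof.* **The operator.** For a 1-Lipschitz $u:\mathbb R^d\to\mathbb R$, let
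$$
\psi(b,u)=\mathbb E\big[(b-\lambda-u(Z))_+-(u(Z)-b-\lambda)_+\big].
$$
This is continuous and nondecreasing in $b$, and tends to $\pm\infty$ as $b\to\pm\infty$. Let $b(u)$ be its smallest root. Let $Tu$ be $u$ clipped to the interval $[b(u)-\lambda,b(u)+\lambda]$. Then $\mathbb E\,Tu(Z)=\mathbb Eu(Z)$, and both $Tu$ and $u-Tu$ are 1-Lipschitz.

Since $\psi$ is nonincreasing in $u$, the inequality $u\le u'$ implies $b(u)\le b(u')$, and hence $Tu\le Tu'$. Moreover, $T$ commutes with adding constants. These two properties give
$$
\|Tu-Tu'\|_\infty\le\|u-u'\|_\infty.\tag{A.1}
$$

**The remainder.** Let $V=(u-Tu)(Z)$. It has mean zero, so $\mathbb E|V|=2\mathbb EV_+=2\mathbb EV_-$. If $b(u)\ge\mathbb Eu(Z)$, then $V_+\le(u(Z)-\mathbb Eu(Z)-\lambda)_+$. Otherwise $V_-\le(\mathbb Eu(Z)-u(Z)-\lambda)_+$. In either case (F2) gives
$$
\mathbb E|V|\le2\int_\lambda^\infty e^{-y^2/2}\,dy\le2e^{-\lambda^2/2}.
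$$
Using $y^3\le e^{2y}/4$ for $y\ge0$, together with (F2), we get $\mathbb E|V|^3e^{2|V|}\le\frac14\mathbb Ee^{4|V|}\le e^8/2$. Cauchy–Schwarz now yields $\mathbb EV^2e^{|V|}\le v$. Hence, for $s\in[0,1]$,
$$
\mathbb Ee^{sV}\le1+\tfrac12s^2\,\mathbb EV^2e^{|V|}\le e^{vs^2/2}.\tag{A.2}
$$

**The construction.** Let $h^{(0)}(x)=NF(\bar x)$, which is 1-Lipschitz in each $x_i$. Obtain $h^{(i)}$ by applying $T$ to $h^{(i-1)}$ as a function of $x_i$, with the other coordinates fixed.

The result is 1-Lipschitz in $x_i$, and its oscillation in $x_i$ is at most $2\lambda$. By (A.1), this step increases neither the Lipschitz constant nor the maximal oscillation in any other coordinate. So the steps can be iterated, and $h=h^{(N)}$ satisfies (a).

Put $r_i=h^{(i-1)}-h^{(i)}$ and
$$
r(z;x)=\frac1N\sum_{i=1}^Nr_i(x_1,\dots,x_{i-1},z,x_{i+1},\dots,x_N).
$$
Part (b) follows from (A.2) and convexity of the exponential. Since the observations are i.i.d.,
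$$
N\,\mathbb E_\theta\,r(D_{N+1};D_1,\dots,D_N)=\sum_i\mathbb E_\theta r_i=\mathbb E_\theta h^{(0)}-\mathbb E_\theta h .
$$
Each step preserves the null mean, so $\mathbb E_0h^{(0)}=\mathbb E_0h$. This proves (c). ∎

The third lemma extends the subset argument of Narayanan (2022) and Canonne et al. (2023) from the norm of the mean to any Lipschitz function of it.

**Lemma A.3 (subsets).** *Let $F$ be 1-Lipschitz, $k\ge1$ and $L=N+k$. There is a statistic $h_*\ge0$ of $L$ observations, with bounded differences, such that $\Pr_0(h_*=0)\ge1/2$, and such that $\mathbb E_\theta h_*\ge k/2$ whenever*
$$
G_N(F,\theta)>\frac{5k}N\sqrt{\log(eL/k)}+\frac4{\sqrt N}.
$$

*Proof.* Write $\Lambda=\log(eL/k)$, $u=5k\sqrt\Lambda/(2N)$ and $m(\theta)=\mathbb EF(\theta+Z/\sqrt N)$. Let $\bar D$ be the mean of all $L$ observations, and $\bar D_A$ the mean over a subset $A$ of size $N$. Then $\bar D_A-\bar D$ is independent of $\bar D$ and has law $\mathcal N_d(0,\sigma^2I)$, with $\sigma^2=1/N-1/L\le k/N^2$.

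Let $\widetilde F(x)=\mathbb EF(x+\sigma Z)$. There are at most $e^{k\Lambda}$ subsets, so (F2) gives
$$
\Pr\Big(\max_A|F(\bar D_A)-\widetilde F(\bar D)|>u\Big)\le2e^{k\Lambda-25k\Lambda/8}\le\tfrac14 .
$$
The variable $\widetilde F(\bar D)$ has mean $m(\theta)$ and variance at most $1/N$. By Chebyshev's inequality, the closed set
$$
E_\theta=\big\{x:\ |F(\bar x_A)-m(\theta)|\le u+2/\sqrt N\ \text{ for all }A\big\}
$$
has probability at least $1/2$ under $\theta$.

Under the stated condition on the signal, a point of $E_\theta$ and a point of $E_0$ cannot agree in $N$ coordinates. Thus $h_*=d_H(\cdot,E_0)$ exceeds $k$ on $E_\theta$, and has the required properties. ∎

The last lemma selects a prior by optimizing the functional that characterizes strong data processing inequalities (Anantharam et al., 2013).

**Lemma A.4 (a hard prior).** *In the setting of Theorem 3.2, there is a prior $\pi$ on $\{1,\dots,K\}$ with $\max_i\pi_i\le K^{-1/2}$ and the following property. If $\Theta\sim\pi$ and $X_1,X_2,\dots$ are i.i.d. from $P_\Theta$, then for every $m$,*
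$$
I(X_{m+1};X_1,\dots,X_m)\le2m\kappa^2/\log K .
$$

*Proof.* Let $\eta=2\kappa/\log K$. For a prior $q$, write $P_q=\sum_iq_iP_i$ and
$$
I_q=\sum_iq_i\mathrm{KL}(P_i\|P_q)=\min_{P'}\sum_iq_i\mathrm{KL}(P_i\|P')\le\kappa .
$$
Let $\pi$ maximize the continuous function $\Psi(q)=\mathrm{Ent}(q)-I_q/\eta$, where $\mathrm{Ent}$ is Shannon entropy. The uniform prior shows that $\Psi(\pi)\ge\frac12\log K$.

By the minimum formula, $\pi$ also maximizes $\mathrm{Ent}(q)-\eta^{-1}\sum_iq_i\mathrm{KL}(P_i\|P_\pi)$. The Gibbs variational principle then gives
$$
\pi_i=\exp\{-\mathrm{KL}(P_i\|P_\pi)/\eta-\Psi(\pi)\}\le K^{-1/2}.
$$

Let $U=(X_1,\dots,X_m)$, and let $\pi_U$ be the posterior. Averaging the inequality $\Psi(\pi_U)\le\Psi(\pi)$ gives
$$
I(\Theta;X_{m+1})-I(\Theta;X_{m+1}\mid U)\le\eta\,I(\Theta;U)\le\eta m\kappa .
$$
The left side equals $I(X_{m+1};U)$, because $U$ and $X_{m+1}$ are independent given $\Theta$. ∎

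### A.2 Proof of Theorem 3.1

We combine Hamming concentration (Marton, 1986) with a hybrid argument (Yao, 1982). Let $A=\{\varphi<1/2\}$ and
$$
h(S)=\begin{cases}\min\{d_H(S,A),k+1\}-\frac12,&S\notin A,\\[2pt]\frac12-\min\{d_H(S,A^c),k+1\},&S\in A.\end{cases}
$$
This statistic has bounded differences. By Markov's inequality, it equals $-k-1/2$ with probability at least $1/2$ under $(P,P)$. Likewise, it equals $k+1/2$ with probability at least $1/2$ under $(P,Q)$. Since $k>2n\tau-1$, (F1) gives
$$
\mathbb E_{P,P}h\le-2n\tau+2\sqrt n,\qquad\mathbb E_{P,Q}h\ge2n\tau-2\sqrt n.\tag{A.3}
$$
If $\tau\ge2/\sqrt n$, both means are at least $n\tau$ away from zero. Since $\mathbb I[\varphi\ge1/2]=\mathbb I[h>0]$, the second claim follows from (F1).

The learner draws $i$ uniformly from $\{1,\dots,n\}$ and fills the first sample with training points from $P$. In the second sample, it fills the positions before $i$ with points from $Q$, and the positions after $i$ with further points from $P$.

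Let $f(z)$ be the value of $h$ when $z$ is placed in position $i$. This function takes at most two values, and they differ by one. Set $\widehat C(z)=\mathbb I[f(z)>\operatorname{ess\,inf}f]$, where the essential infimum refers to the dominating measure. Then
$$
Q(\widehat C=1)-P(\widehat C=1)=\int f\,d(Q-P).
$$
The expectations of these differences telescope over $i$. Therefore $\operatorname{adv}(P,Q)=(\mathbb E_{P,Q}h-\mathbb E_{P,P}h)/(2n)$, and (A.3) completes the proof. ∎

### A.3 Proof of Theorem 3.2

(a) Draw $\Theta$ and $\Theta'$ independently from the prior of Lemma A.4. Let $\widehat P$ and $\widehat Q$ be the posterior predictive distributions given the two training samples. The average advantage at $(P_\Theta,P_{\Theta'})$ is at most
$$
\tfrac12\mathbb E\,\mathrm{TV}(\widehat P,\widehat Q)\le\mathbb E\,\mathrm{TV}(\widehat P,P_\pi)\le\sqrt{\tfrac12I(X_{m+1};X_1,\dots,X_m)}\le\kappa\sqrt{m/\log K}.
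$$
The event $\Theta=\Theta'$ contributes zero advantage and has probability at most $1/3$. This proves (a).

(b) If both samples come from $P_\Theta$, the test rejects with probability at most $1/4$. If they come from $P_\Theta$ and $P_{\Theta'}$, it rejects with probability at least $\frac23\cdot\frac34=\frac12$.

The second law is the product of the two marginals of the first. By (F3), the chain rule and Lemma A.4, under the first law,
$$
\tfrac18\le I(X_1^n;Y_1^n)\le\sum_{j=1}^nI(Y_j;X_1^n,Y_1^{j-1})\le\frac{4n^2\kappa^2}{\log K}.
$$
Hence $n\gtrsim\sqrt{\log K}/\kappa$, or equivalently $n^{-1/2}\lesssim\kappa\sqrt{n/\log K}$. Theorem 3.1 and part (a) now give
$$
2\tau\le2/\sqrt n+\tfrac32\kappa\sqrt{2n/\log K}\lesssim\kappa\sqrt{n/\log K}.
$$
This yields the second term of the bound. ∎

### A.4 Proof of Theorem 4.2

The repeated truncation below is in the spirit of de Leeuw, Kahane and Katznelson (1977).

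**Parameters.** Fix a universal $c_1\le1/10$ such that $2304\,t\log(2e/t)\le4^{-10}$ for all $0<t\le c_1$. Put $t=c_1a$ and $C_0=3/c_1$, so that $t\ge3/\sqrt n$. Let $J$ be the least integer with $4^J\ge12\sqrt{\log(2e/t)}$. Then
$$
16^Jt\le4^{-10}.\tag{A.4}
$$
In particular, $2^{J+3}\le n$. For $0\le j\le J$, define
$$
t_j=4^jt,\qquad v_j=4^{-j-10},\qquad\lambda_j=2\sqrt{4+\log(1/v_j)},\qquad\ell_j=\lfloor n/2^{j+3}\rfloor .
$$
Let $s_j=t_j/(2v_j)$, $N_0=n+\ell_0$ and $N_{j+1}=N_j+2\ell_{j+1}$. These choices satisfy
$$
n\le N_j\le3n/2,\qquad\ell_j/N_j\ge2^{-j-5},\qquad\lambda_j\le9\cdot2^j,\qquad s_j\le1,
$$
where the last inequality follows from (A.4).

**Construction.** Let $F_0$ be given by Lemma A.1, applied to $W$ with $\ell=\ell_0$. Given $F_j$ with $j<J$, apply Lemma A.2 with $N_j$ and $\lambda_j$ to obtain $h_j$ and $r_j$. Set
$$
W_{j+1}=\sum_{i=N_j+1}^{N_j+\ell_{j+1}}\Big\{s_j\,r_j(D_i;D_1,\dots,D_{N_j})-\tfrac12v_js_j^2\Big\}.
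$$
Conditioning on $D_1,\dots,D_{N_j}$ and using Lemma A.2(b) shows that $W_{j+1}$ is a log e-value. Let $F_{j+1}$ be given by Lemma A.1, applied to $W_{j+1}$ with $\ell=\ell_{j+1}$. The corresponding sample size is $N_{j+1}$.

Finally, let $h_*$ be given by Lemma A.3, applied to $F_J$ with $N=N_J$ and $k=\lceil tn\rceil$. Here $k\le2tn\le n/2$, so at most $2n$ observations are used. Define
$$
H=\frac{h_*}2+\sum_{j<J}2^{-j-2}\,\frac{(h_j-\mathbb E_0h_j)_+}{2\lambda_j}.
$$
Nothing in this construction depends on $\theta$. The weights sum to at most one, so $H$ has bounded differences. By (F1), $h_*$ and each of the fractions in the sum have null mean at most $\sqrt{n/2}$. Hence $\mathbb E_0H\le\sqrt n$.

**Mean under the alternative.** Fix $\theta$ with $\mathbb E_\theta W\ge na^2$.

*Case 1: $\mathbb E_\theta h_j-\mathbb E_0h_j\ge N_jt_j/2$ for some $j<J$.* All terms of $H$ are nonnegative, so Jensen's inequality gives
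$$
\mathbb E_\theta H\ge2^{-j-2}\cdot\frac{n4^jt/2}{18\cdot2^j}=\frac{nt}{144}.
$$

*Case 2: there is no such $j$.* We show by induction that $G_{N_j}(F_j,\theta)\ge t_j$ for all $j\le J$. Since $\ell_0\ge n/16$, Lemma A.1 gives
$$
G_{N_0}(F_0,\theta)\ge a/5-3/\sqrt n\ge2t-t=t_0 .
$$
Suppose that the claim holds at some $j<J$. By Lemma A.2(c), the mean of $r_j$ at a fresh observation is at least $t_j/2$. Therefore
$$
\mathbb E_\theta W_{j+1}\ge\ell_{j+1}\Big(\frac{s_jt_j}2-\frac{v_js_j^2}2\Big)=\frac{\ell_{j+1}t_j^2}{8v_j}.
$$
Lemma A.1 then gives
$$
G_{N_{j+1}}(F_{j+1},\theta)\ge\frac{\ell_{j+1}}{N_{j+1}}\cdot\frac{t_j}{2\sqrt{v_j}}-\frac3{\sqrt n}\ge2^{-j-6}\,2^{j+9}\,t_j-t\ge t_{j+1}.
$$
This completes the induction.

The signal of $F_J$ is thus at least $12t\sqrt{\log(2e/t)}$. The threshold in Lemma A.3 is at most $10t\sqrt{\log(2e/t)}+4t/3$, which is smaller. Hence $\mathbb E_\theta H\ge k/4\ge nt/4$.

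In both cases the theorem holds with $c_0=c_1/144$. ∎

### A.5 Proof of Theorem 4.1

Part (a) follows from Theorem 3.1 once $C\ge2$.

For (b), a linear transformation lets us assume that $\Sigma=I$. The differences $D_i=(Y_i-X_i)/\sqrt2$, for $i\le4n$, are i.i.d. $\mathcal N_d(\theta,I)$ with $\theta=\delta/\sqrt2$. Take independent standard Gaussian vectors $\zeta,\zeta_1,\zeta_2,\dots$ and put
$$
X_i'=(\zeta_i-D_i)/\sqrt2,\qquad Y_i'=(\zeta_i+D_i)/\sqrt2 .
$$
These form independent samples from $\mathcal N_d(-\delta/2,I)$ and $\mathcal N_d(\delta/2,I)$.

Let $a=\tau/3$. We first construct a bounded log e-value $W$, based on $2n$ differences, with $\mathbb E_\theta W\ge2na^2$ for all $\delta\in\Delta$.

**From a classifier.** Train $\widehat C$ on $(X_i',Y_i')_{i\le n}$, and let
$$
g(x)=\mathbb E\Big[\widehat C\big(\tfrac{\zeta+x}{\sqrt2}\big)-\widehat C\big(\tfrac{\zeta-x}{\sqrt2}\big)\,\Big|\,D_1,\dots,D_n\Big],\qquad W=\sum_{i=n+1}^{2n}\{2\tau g(D_i)-2\tau^2\}.
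$$
Thus $W$ is an affine function of the held-out accuracy, averaged over the auxiliary randomness. The function $g$ is odd and takes values in $[-1,1]$, so Hoeffding's lemma gives $\mathbb E_0e^W\le1$. For $\delta\in\Delta$ and $i>n$, we have $\mathbb E_\theta g(D_i)=2\operatorname{adv}\ge2\tau$. Hence $\mathbb E_\theta W\ge2n\tau^2$.

**From a test.** Let $\alpha=e^{-n\tau^2}$. Let $\widetilde\varphi$ be the given test applied to $(X_i',Y_i')_{i\le n}$ and averaged over the $\zeta_i$. Put
$$
W=\log\{(1+\widetilde\varphi/\alpha)/2\}.
$$
Then $\mathbb E_0e^W\le1$. Concavity gives $W\ge\widetilde\varphi\log(1/\alpha)-\log2$. Since $n\tau^2\ge4$, we obtain $\mathbb E_\theta W\ge n\tau^2/2-\log2\ge2na^2$.

**The robust test.** Apply Theorem 4.2 with $2n$ in place of $n$, and put $b=c_0na/4$. For $C$ large enough, this gives a statistic $H$ of $4n$ differences with
$$
\mathbb E_0H\le\sqrt{2n}\le b,\qquad\mathbb E_\theta H\ge8b\quad\text{for all }\delta\in\Delta .
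$$
For $c$ small enough, the adversary changes at most $8nc\tau\le b$ differences, and so moves $H$ by at most $b$.

Reject when the observed value of $H$ exceeds $4b$. An error of either type requires the clean value of $H$ to deviate from its mean by at least $2b$ in one specified direction. By (F1), this has probability at most $e^{-2b^2/n}$. That is at most $e^{-4}$, and at most $e^{-cn\tau^2}$ for $c$ small enough. ∎

### A.6 Proof of Corollary 4.1

Again take $\Sigma=I$.

**Upper bound.** Let $m=\lfloor n/4\rfloor$ and $\tau'=C'(\tau+n^{-1/2})$, for a large universal $C'$. Choose $n_0$ and $\tau_0$ so that $\tau'\le1$, and put $L=m\tau'^2$.

With $m$ observations per class, Hotelling's statistic $\frac m2\|\bar Y-\bar X\|^2$ is noncentral $\chi_d^2$ with parameter $\nu=m\|\delta\|^2/2$. Under the null it exceeds $d+2\sqrt{dL}+2L$ with probability at most $e^{-L}$ (Laurent and Massart, 2000). In general it has mean $d+\nu$ and variance $2d+4\nu$.

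By Chebyshev's inequality, $\mathsf{Sig}(m,\tau')$ therefore holds once $\rho^2$ exceeds a universal multiple of
$$
\tau'\sqrt{d/m}+\tau'^2\asymp\sqrt d/n+\tau\sqrt{d/n}+\tau^2 .
$$
Theorem 4.1 then gives a test that uses $4m\le n$ observations per class and tolerates $\lfloor8mc\tau'\rfloor\ge\lfloor2n\tau\rfloor$ replacements.

**Lower bound.** By a volume comparison, the ball of radius $9\rho$ contains $K\ge9^d$ points at pairwise distance at least $\rho$. Theorem 3.2(b), with $\kappa=81\rho^2/2$, gives
$$
\rho^2\gtrsim\sqrt d/n+\tau\sqrt{d/n}.
$$
At a pair of means at distance $\rho$, the Bayes advantage is $\Phi(\rho/2)-1/2\le\rho$, where $\Phi$ is the standard normal distribution function. Theorem 3.1 thus gives $2\tau\le\rho+2/\sqrt n\lesssim\rho$. ∎

### A.7 Proof of Corollary 5.1

Both lower bounds follow from Theorem 3.2 with $\kappa=B\epsilon^2$.

For the upper bounds we use the VC inequality: over a class of VC dimension $V\ge1$, the expected maximal deviation between empirical and true probabilities is $O(\sqrt{V/n})$. Let $n$ be a large multiple of $B\log K/\epsilon^2$. Then the maximal deviation between training accuracy and true accuracy over $\mathcal C$ has mean at most $\epsilon/80$.

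Empirical risk minimization therefore has advantage at least $\epsilon/4-\epsilon/40\ge\tau$. Also, with probability at least $3/4$, the deviation is at most $\epsilon/20$. Contamination moves every training accuracy by at most $\tau\le\epsilon/16$. Since $\epsilon/20+\epsilon/16<\epsilon/8$, the stated test is $\tau$-robust. ∎

**Gaussians with unknown means and covariances.** Let $\epsilon\le1/2700$. Bayes classifiers in this model are quadratic, so we may take $\mathcal C$ of VC dimension at most $(d+1)(d+2)/2$.

By a volume comparison, there are $K\ge9^{d(d+1)/2}$ symmetric matrices $A_i$ with $\|A_i\|_F\le1350\epsilon\le1/2$ and pairwise Frobenius distances at least $150\epsilon$. The laws $P_i=\mathcal N_d(0,I+A_i)$ satisfy $\mathrm{KL}(P_i\|\mathcal N_d(0,I))\le\|A_i\|_F^2$.

Devroye, Mehrabian and Reddad (2018) show that
$$
\mathrm{TV}\big(\mathcal N_d(0,\Sigma_1),\mathcal N_d(0,\Sigma_2)\big)\ge\tfrac1{100}\min\big\{1,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F\big\}.
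$$
For our pairs the Frobenius norm is at least $\frac23\cdot150\epsilon$, so the $P_i$ are $\epsilon$-separated. Thus (A1) and (A2) hold with a universal $B$. Keeping exactly $9^{d(d+1)/2}$ of the matrices gives $\log K\asymp d^2$.
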